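\documentclass[a4paper]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm,times,bm,natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\intd}{\mathrm{d}}
\newcommand{\dxu}{\,\intd\bm{x}\intd\bm{u}}
\newcommand{\pst}{p^{\star}}
\newcommand{\rst}{r^{\star}}
\newcommand{\epu}{\epsilon(\bm{u})}

\title{A simple proof of robustness\\
for contrastive learning in nonlinear ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
 Contrastive methods for nonlinear independent component analysis (ICA)
 estimate a density ratio by classification, and outliers distort this
 ratio. Sasaki, Takenouchi, Monti and Hyv{\"a}rinen proposed the
 $\gamma$-cross entropy as a remedy. Their main theorem has two parts:
 The objective agrees with an ideal one up to an error $O(\nu)$, where
 $\nu$ measures the overlap of the model with the outliers, and the
 ideal objective is minimized at a ratio whose numerator is free of
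 outliers. In this paper, we derive both parts from the sign of a single
 ordinary derivative. The proof needs no Taylor expansion, second
 variation or H{\"o}lder inequality. It also shows that the minimizer is
 global and unique, and it gives an explicit error bound that holds for
 all models and all values of $\nu$. A shortened proof of their
 companion theorem on the bias caused by outliers is included.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Independent component analysis (ICA) seeks the latent sources behind an
observed mixture. Independent non-Gaussian sources can be identified
when the mixing is linear~\citep{comon1994}, but not when it is an
arbitrary nonlinear map~\citep{hp1999}. Identifiability can be restored
by an auxiliary variable, and features related to the sources are then
learned by logistic regression on an artificial classification
task~\citep{hm2016,hm2017,hst2019}.

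\citet{sasaki2019} studied what happens to this approach when the
sources contain outliers. Their Theorem~1 describes the resulting bias
of the features. Their Theorem~2, which justifies their method and which
we regard as the main theorem, concerns the replacement of the logistic
loss by the $\gamma$-cross entropy of~\citet{fe2008}.\footnote{Theorem
numbers and descriptions of proofs refer to the arXiv version
of~\citet{sasaki2019}. We keep its numbering of the two theorems.} It
belongs to a line of results on heavy contamination that includes
\citet{hung2018} and \citet{kf2018} for regression, and later
\citet{st2022} for density ratio estimation.

The original proof of the main theorem is variational. It expands two
functions to second order, finds a stationary point, and checks the sign
of the second variation there. In the wider literature on the
$\gamma$-divergence, minimizers are usually obtained by quoting
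H{\"o}lder's inequality and its equality case~\citep[e.g.,][]{kf2014}.
Both arguments address only the minimizer, so the error term has to be
treated separately.

In this paper, we first reprove the theorem on the bias, keeping the
original linear algebra but working with an exact identity. Next, we
turn to the main theorem. At each data point, the integrand of the ideal
objective is a function of one real variable that rises and then falls.
Its peak gives the minimizer, and its two endpoint values give the error
bound. Locating an optimum by the sign of such a derivative is a
classical device for proper losses~\citep{shuford1966,rw2010}, and
\citet[Lemma~2]{mb2019} use it for density ratios. Our contribution is
the observation that this one computation yields the whole theorem, in a
stronger form.

\section{Background}
\label{sec:background}
We use the setting of~\citet{sasaki2019}. A source
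$\bm{s}\in\mathbb{R}^d$ is observed through
\begin{align}
 \bm{x}=\bm{f}(\bm{s}), \label{mixing}
\end{align}
where $\bm{f}$ is a smooth invertible change of variables. An auxiliary
variable $\bm{u}$ with density $p(\bm{u})$ is observed as well. If
$\bm{u}$ is discrete, integrals over it are sums. Outliers enter through
the mixture
\begin{align}
 p(\bm{s}|\bm{u})=(1-\epu)\pst(\bm{s}|\bm{u})+\epu\delta(\bm{s}|\bm{u}),
 \qquad 0\leq\epu<1, \label{contamination}
\end{align}
of a \emph{target} density $\pst$ and an \emph{outlier} density
$\delta$. The induced conditional densities of $\bm{x}$ are denoted by
the same letters. Multiplying them by $p(\bm{u})$ gives joint densities
with
\begin{align}
 p(\bm{x},\bm{u})=(1-\epu)\pst(\bm{x},\bm{u})+\epu\delta(\bm{x},\bm{u}),
 \label{joint}
\end{align}
and we put $p(\bm{x}):=\int p(\bm{x},\bm{u})\intd\bm{u}$.

Contrastive learning discriminates between two equally likely classes,
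drawn from $p(\bm{x},\bm{u})$ and from $p(\bm{x})p(\bm{u})$. By a
\emph{model} we mean any measurable function $r=r(\bm{x},\bm{u})$ with
values in $[0,\infty)$. Fix $\gamma>0$. With the sum over the two
classes written out, the $\gamma$-cross entropy of $r$ is
\begin{align}
 d_{\gamma}[r]:=-\frac{1}{\gamma}\log\left[\frac{1}{2}\iint
 \frac{p(\bm{x})p(\bm{u})+r^{\gamma}\,p(\bm{x},\bm{u})}
 {(1+r^{\gamma+1})^{\frac{\gamma}{\gamma+1}}}\dxu\right].
 \label{entropy}
\end{align}

\section{Bias from outliers in nonlinear ICA}
\label{sec:bias}
This section describes the features obtained by fitting the contaminated
density itself.

\begin{theorem}[\citealp{sasaki2019}]
 \label{theo:bias} Suppose the following:
 \begin{enumerate}[({A}1)]
  \item The observations follow~\eqref{mixing}.
  \item For some $\bm{\lambda}(\bm{u})\in\mathbb{R}^d$ and
	$\bm{q}(\bm{s})=(q_1(s_1),\dots,q_d(s_d))^{\top}$,
	\begin{align*}
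	 \log\pst(\bm{s}|\bm{u})=\bm{\lambda}(\bm{u})^{\top}\bm{q}(\bm{s})
	 +\lambda_0(\bm{u})-\log Z(\bm{u}).
	\end{align*}
  \item The ratio $\delta(\bm{s}|\bm{u})/\pst(\bm{s}|\bm{u})$ is finite
	everywhere.
  \item For some $\mathbb{R}^d$-valued functions $\bm{w},\bm{h}$ and
	scalar functions $c,e$,
	\begin{align*}
	 \log\frac{p(\bm{x}|\bm{u})}{c(\bm{x})e(\bm{u})}
	 =\bm{w}(\bm{u})^{\top}\bm{h}(\bm{x}).
	\end{align*}
  \item For some points $\bm{u}_0,\dots,\bm{u}_m$, the matrices
	$\bar{\bm{\Lambda}}:=\sum_{i=1}^m
	\bar{\bm{\lambda}}_i\bar{\bm{\lambda}}_i^{\top}$ and
	$\sum_{i=1}^m\bar{\bm{w}}_i\bar{\bm{\lambda}}_i^{\top}$ are
	invertible, where
	$\bar{\bm{\lambda}}_i:=\bm{\lambda}(\bm{u}_i)-\bm{\lambda}(\bm{u}_0)$
	and $\bar{\bm{w}}_i:=\bm{w}(\bm{u}_i)-\bm{w}(\bm{u}_0)$.
 \end{enumerate}
 Write $\epsilon_i:=\epsilon(\bm{u}_i)$,
 $\epsilon_{\max}:=\max_{0\leq i\leq m}\epsilon_i$,
 $\rho_i(\bm{s}):=\delta(\bm{s}|\bm{u}_i)/\pst(\bm{s}|\bm{u}_i)$ and
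 $\bar{\bm{\omega}}_i:=\bar{\bm{\Lambda}}^{-1}\bar{\bm{\lambda}}_i$.
 Then there are an invertible matrix $\bm{A}$ and a vector $\bm{\alpha}$
 such that
 \begin{align}
  \bm{q}(\bm{s})+\bm{\Delta}(\bm{s})=\bm{A}\bm{h}(\bm{x})+\bm{\alpha},
  \label{recovery}
 \end{align}
 where, for $\epsilon_{\max}\leq\frac{1}{2}$, componentwise at each
 $\bm{s}$,
 \begin{align}
  \bm{\Delta}(\bm{s})=\sum_{i=1}^m
  \{\epsilon_i\rho_i(\bm{s})-\epsilon_0\rho_0(\bm{s})\}\bar{\bm{\omega}}_i
  +O(\epsilon_{\max}^2). \label{first-order}
 \end{align}
\end{theorem}

Appendix~\ref{app:bias} contains the proof. As in the original argument,
we contrast $\bm{u}_i$ with $\bm{u}_0$ and solve a linear system. The
modest saving is that no remainder is carried through these steps: We
obtain~\eqref{recovery} for all contamination ratios with the exact bias
\begin{align}
 \bm{\Delta}(\bm{s}):=\sum_{i=1}^m
 \{\ell_i(\bm{s})-\ell_0(\bm{s})\}\bar{\bm{\omega}}_i,\qquad
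 \ell_i(\bm{s}):=\log\left(1+
 \frac{\epsilon_i\rho_i(\bm{s})}{1-\epsilon_i}\right),
 \label{exact-bias}
\end{align}
and approximate only in the last line. Without outliers,
$\bm{\Delta}=\bm{0}$, and $\bm{h}(\bm{x})$ is an invertible affine image
of $\bm{q}(\bm{s})$. One would therefore like to estimate a ratio as
in~(A4), but with $\pst(\bm{x}|\bm{u})$ in the numerator.

\section{Robustness of contrastive learning}
\label{sec:robust}
This section states the main theorem, which connects the $\gamma$-cross
entropy to such a ratio, and compares our proof with earlier ones.

\subsection{Error bound and minimizer in binary classification}
Suppressing the arguments $(\bm{x},\bm{u})$, let
\begin{align*}
 a:=(1-\epu)\pst(\bm{x},\bm{u}),\qquad b:=p(\bm{x})p(\bm{u}),\qquad
 \kappa:=\iint\min\{a,b\}\dxu.
\end{align*}
The ideal objective and the overlap of the model with the outliers are
\begin{align}
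 J[r]&:=-\frac{1}{\gamma}\log\left[\frac{1}{2}\iint
 \frac{b+a\,r^{\gamma}}{(1+r^{\gamma+1})^{\frac{\gamma}{\gamma+1}}}
 \dxu\right], \label{ideal}\\
 \nu[r]&:=\iint
 \frac{r^{\gamma}}{(1+r^{\gamma+1})^{\frac{\gamma}{\gamma+1}}}\,
 \epu\delta(\bm{x},\bm{u})\dxu. \label{overlap}
\end{align}
These are the quantities $J$ and $\nu$ of~\citet{sasaki2019}.

\begin{theorem}
 \label{theo:robust} The constant $\kappa$ is positive, and every model
 $r$ satisfies
 \begin{align}
  0\leq J[r]-d_{\gamma}[r]\leq\frac{\nu[r]}{\gamma\kappa}.
  \label{error}
 \end{align}
 In particular, $d_{\gamma}[r]=J[r]+O(\nu[r])$. If moreover $p(\bm{x})$
 and $p(\bm{u})$ are positive everywhere, then every model $r$ satisfies
 \begin{align}
  J[r]\geq J[\rst],\qquad\text{where}\quad
  \rst(\bm{x},\bm{u}):=\frac{(1-\epu)\pst(\bm{x}|\bm{u})}{p(\bm{x})},
  \label{minimizer}
 \end{align}
 with equality if and only if $r=\rst$ almost everywhere.
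\end{theorem}

Appendix~\ref{app:robust} contains the proof. Theorem~2
of~\citet{sasaki2019} asserts the $O(\nu)$ formula for sufficiently
small $\nu$ and the minimality of $\rst$ against positive models, so it
is contained in Theorem~\ref{theo:robust}. Here, neither $\nu$ nor
$\epu$ has to be small, and the constant in~\eqref{error} is the same
for all models. The proof also bounds $\kappa$ below by a positive
number that does not involve $\delta$. Thus, the $O(\nu)$ term is uniform
whether $\nu$ is made small by changing the model or by moving the
outliers.

We allow models to vanish because $\rst$ does so outside the support of
the target density. Restricting to positive models leaves the infimum of
$J$ unchanged, since $J[\rst+1/n]\to J[\rst]$ by dominated convergence.

\paragraph{Consequence for a fitted model:}
Keep the positivity assumption, and let $\hat{r}$ minimize $d_{\gamma}$
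over a class of models containing $\rst$. Then
$d_{\gamma}[\hat{r}]\leq d_{\gamma}[\rst]\leq J[\rst]$, and
\eqref{error} and~\eqref{minimizer} give
\begin{align*}
 0\leq J[\hat{r}]-J[\rst]\leq\frac{\nu[\hat{r}]}{\gamma\kappa}.
\end{align*}
Smallness of $\nu[\hat{r}]$ is a real condition. Indeed,
Theorem~\ref{theo:robust}, applied with $p$ as the target density and
$\epsilon=0$, shows that the minimizer of $d_{\gamma}$ over \emph{all}
models is the contaminated ratio $p(\bm{x}|\bm{u})/p(\bm{x})$.

\subsection{Comparison with existing proofs}

\paragraph{Variational argument:}
\citet[Appendix~C]{sasaki2019} expand the objective at $r+\eta\phi$ to
second order in $\eta$. Their first variation already contains the
factor $a-br$, but it is used only to find the stationary point. Using
its sign at every value of $r$ makes both Taylor formulas and the second
variation unnecessary. It also avoids two limitations of the expansion:
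A second variation is a local test, and for $\gamma<2$ the formulas
involve negative powers of $r$, which are undefined where $\rst=0$. For
the error term, they use $\log(y+z)=\log y+O(z)$. The implied constant
is $1/y$, and $y$ changes with the model. Our derivative supplies the
lower bound on $y$ that makes this step uniform.

\paragraph{Argument by H{\"o}lder's inequality:}
One can also bound the integrand in~\eqref{ideal} by
$(a^{\gamma+1}+b^{\gamma+1})^{1/(\gamma+1)}$, by applying H{\"o}lder's
inequality to $(a,b)$ and $(r^{\gamma},1)$. Up to scaling, however, this
bound \emph{is} the two-term H{\"o}lder inequality, so the optimization
has been passed to the quoted result. That route then needs the equality
case for uniqueness, and a further estimate in the opposite direction
for~\eqref{error}. In Appendix~\ref{app:robust}, all three facts come
from one use of the product rule.

\section{Conclusion}
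We gave self-contained proofs of the two theorems in the main text
of~\citet{sasaki2019}. The bias formula follows from an exact linear
identity. The robustness theorem follows from the rise and fall of one
scalar function, which yields a unique global minimizer together with an
explicit error bound that is uniform over models.

\appendix
\section{Proof of Theorem~\ref{theo:bias}}
\label{app:bias}
\begin{proof}
 With $\ell_i$ from~\eqref{exact-bias}, the
 mixture~\eqref{contamination} reads
 $p(\bm{s}|\bm{u}_i)=(1-\epsilon_i)\pst(\bm{s}|\bm{u}_i)
 \exp\ell_i(\bm{s})$. A change of variables preserves ratios of
 densities, so $p(\bm{s}|\bm{u}_i)/p(\bm{s}|\bm{u}_0)
 =p(\bm{x}|\bm{u}_i)/p(\bm{x}|\bm{u}_0)$. Taking logarithms and using
 (A2) and (A4), we get
 \begin{align*}
  \bar{\bm{\lambda}}_i^{\top}\bm{q}(\bm{s})+\ell_i(\bm{s})-\ell_0(\bm{s})
  =\bar{\bm{w}}_i^{\top}\bm{h}(\bm{x})+\beta_i,\qquad i=1,\dots,m,
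 \end{align*}
 where $\beta_i$ does not depend on $\bm{s}$. Multiply by
 $\bar{\bm{\omega}}_i$ and sum over $i$. Since
 $\sum_i\bar{\bm{\omega}}_i\bar{\bm{\lambda}}_i^{\top}$ is the identity
 matrix, this gives~\eqref{recovery} with the bias~\eqref{exact-bias},
 $\bm{\alpha}=\sum_i\beta_i\bar{\bm{\omega}}_i$ and
 $\bm{A}=\bar{\bm{\Lambda}}^{-1}
 (\sum_i\bar{\bm{w}}_i\bar{\bm{\lambda}}_i^{\top})^{\top}$, which is
 invertible by~(A5).

 Finally, let $\epsilon_i\leq\frac{1}{2}$ and
 $z_i:=\epsilon_i\rho_i/(1-\epsilon_i)\leq2\epsilon_i\rho_i$. Since
 $|\log(1+z_i)-z_i|\leq z_i^2/2$ and
 $z_i-\epsilon_i\rho_i=\epsilon_iz_i$,
 \begin{align*}
  |\ell_i-\epsilon_i\rho_i|\leq\frac{z_i^2}{2}+\epsilon_iz_i
  \leq2\epsilon_i^2\rho_i(1+\rho_i).
 \end{align*}
 As $\rho_i$ is finite by~(A3), \eqref{first-order} follows.
\end{proof}

\section{Proof of Theorem~\ref{theo:robust}}
\label{app:robust}
\begin{proof}
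 At each point $(\bm{x},\bm{u})$, consider the continuous function
 \begin{align*}
  F(t):=\frac{b+a\,t^{\gamma}}{(1+t^{\gamma+1})^{\frac{\gamma}{\gamma+1}}},
  \qquad t\geq0,
 \end{align*}
 and put $I[r]:=\iint F(r)\dxu$. This is finite because
 $0\leq F\leq a+b$. By~\eqref{joint} and the definitions
 \eqref{entropy}, \eqref{ideal} and~\eqref{overlap},
 \begin{align}
  J[r]=-\frac{1}{\gamma}\log\frac{I[r]}{2},\qquad
  d_{\gamma}[r]=-\frac{1}{\gamma}\log\frac{I[r]+\nu[r]}{2}.
  \label{two-logs}
 \end{align}
 For $t>0$, the product rule gives
 \begin{align*}
  F'(t)=\frac{\gamma t^{\gamma-1}
  \{a(1+t^{\gamma+1})-t(b+a\,t^{\gamma})\}}
  {(1+t^{\gamma+1})^{\frac{2\gamma+1}{\gamma+1}}}
  =\frac{\gamma t^{\gamma-1}}
  {(1+t^{\gamma+1})^{\frac{2\gamma+1}{\gamma+1}}}\,(a-bt).
 \end{align*}
 Thus, where $b>0$, the function $F$ starts at $F(0)=b$, increases
 strictly on $[0,a/b]$, and decreases strictly on $[a/b,\infty)$ to the
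 limit $a$. Since $a/b=\rst$,
 \begin{align}
  \min\{a,b\}\leq F(t)\leq F(\rst)\qquad\text{for all }t\geq0,
  \label{sandwich}
 \end{align}
 with equality on the right only at $t=\rst$. Where $b=0$, the left
 inequality is trivial.

 If $b>0$ everywhere, integrating the right inequality
 in~\eqref{sandwich} gives $I[r]\leq I[\rst]$, with equality exactly
 when $r=\rst$ almost everywhere. By~\eqref{two-logs}, this
 is~\eqref{minimizer} with its equality case.

 Integrating the left inequality gives $I[r]\geq\kappa$. Provided that
 $\kappa>0$, \eqref{two-logs} then yields~\eqref{error}:
 \begin{align*}
  0\leq J[r]-d_{\gamma}[r]
  =\frac{1}{\gamma}\log\left(1+\frac{\nu[r]}{I[r]}\right)
  \leq\frac{\nu[r]}{\gamma\kappa}.
 \end{align*}

 To see that $\kappa>0$, let
 $b_0:=p(\bm{u})\int a(\bm{x},\bm{u}')\intd\bm{u}'$, so that $b_0\leq b$
 by~\eqref{joint}. The function $a$ has positive integral because
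 $\epu<1$, and it has zero integral over the set where either factor of
 $b_0$ vanishes. Hence $\kappa\geq\iint\min\{a,b_0\}\dxu>0$, and this
 lower bound does not involve $\delta$.
\end{proof}

\end{document}
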